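# Cardinal Utility in Discrete Choice Models for Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle choice model of Ouyang and Yang (2023) contains two unknown nonseparable utility functions, an unknown interaction function, and three arbitrarily dependent unobservables. We ask whether these nuisance objects are themselves identified. Under smoothness and tail conditions, we show that they are, up to units of measurement, although no regressor is assumed to enter utility additively. The joint distribution of the unobservables is determined by the choice probabilities in an arbitrarily thin band around the point where the goods turn from substitutes into complements. If the functions are analytic, this band identifies the whole model. A second theorem identifies the functions without analyticity when the strength of the interaction varies continuously across agents. Two examples show that neither the tail condition nor this variation can be dropped.

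*JEL classification*: C14, C35, D11.

*Keywords*: Bundle choice; Nonparametric identification; Nonseparable models; Cardinal utility; Unique continuation.

## 1 Introduction

Households often take several products at once, such as the print and online editions of a newspaper. Following Gentzkow (2007), empirical work writes the utility of such a bundle as the sum of the stand-alone utilities and an interaction term. Ouyang and Yang (2023) study a flexible version of this model. Each stand-alone utility is an unknown function of an index and a shock, and the interaction is a random multiple of an unknown function of a third index. They identify and estimate the index coefficients, treating everything else as a nuisance. The coefficients alone do not tell us how strongly the goods interact, for whom they interact most, or what demand would be if only the bundle were sold. This paper asks whether the rest of the model is identified.

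Existing results that recover utilities and heterogeneity in bundle models rely on an additive or linear specification. Fox and Lazzati (2017), the closest work, identify the utilities and the distributions of the shocks and the interaction coefficient when each stand-alone utility is additive in its shock and in a special regressor. Kashaev (2018) allows a latent special regressor with a linear structure. Dunker, Hoderlein, and Kaido (2022) identify the joint density of linear random coefficients, including a random interaction. Allen and Rehbeck (2019) assume additively separable heterogeneity, and Allen and Rehbeck (2022) bound the share of agents for whom the goods are complements. Where nonseparable utilities are allowed, as in Gao and Li (2020) for multinomial choice and Wang (2023) for bundles, the targets are index coefficients and substitution patterns.

Without additivity, one might expect a negative answer. If the goods were mutually exclusive, applying a common increasing transformation that fixes zero to both utilities would leave every choice unchanged. We show that the bundle removes this indeterminacy. Our first theorem identifies the joint distribution of all three unobservables, and identifies the three functions when they are analytic. Our second theorem dispenses with analyticity. To our knowledge, these are the first results that identify cardinal utilities and the joint distribution of tastes and interaction effects in a nonseparable bundle model. They do not nest those of Fox and Lazzati (2017), who need less smoothness and do not need the interaction to change sign.

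The idea that adding utilities makes them cardinal is classical (Debreu, 1960), but that theory starts from one agent's complete ordering. We observe one choice from each member of a heterogeneous population. Recovering moments of a random coefficient from derivatives at zero is an idea of Fox, Kim, Ryan, and Bajari (2012), developed by Chernozhukov, Fernández-Val, and Newey (2019) and Allen and Rehbeck (2020). Those moment arguments use slopes that are independent of additive intercepts. Here a derivative does not deliver a moment directly. It delivers a differential operator, with unknown coefficients, applied to a conditional moment. We show that a suitable combination of these operators has simple characteristics at every order, which lets us apply the uniqueness method of Carleman (1939) and Calderón (1958).

Section 2 sets out the model and the two identification theorems. Section 3 gives two examples in which identification fails, and Section 4 concludes. Appendix A proves the main results, and Appendix B proves the technical lemmas.

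**Notation.** The letter $j\in\{1,2\}$ indexes goods. "Smooth" means $C^\infty$, $\partial_j$ is the derivative in the $j$-th coordinate, and $\|\cdot\|_1$ is the $L^1(\mathbb R^2)$ norm. A tilde marks an object of a competing structure. We write $g(c)\sim\sum_n g_nc^n$ if $g(c)-\sum_{n\le N}g_nc^n=O(|c|^{N+1})$ for every $N$, and we denote this formal series by $\hat g$. The constant $C$ may change from line to line.

## 2 Cross-Sectional Model

An agent chooses $d=(d_1,d_2)\in\{0,1\}^2$ to maximize
$$
U_d=\sum_{j=1}^2F_j(X_j'\beta,\epsilon_j)\,d_j+\eta\,F_b(W'\gamma)\,d_1d_2, \tag{2.1}
$$
where $\eta\ge0$ and $(\epsilon_1,\epsilon_2,\eta)$ is independent of $(X_1,X_2,W)$. The coefficients $\beta$ and $\gamma$ are the subject of Ouyang and Yang (2023), and we take them as known. The data are then the choice probabilities $p_d(v,w)$ at the index values $v=(X_1'\beta,X_2'\beta)$ and $w=W'\gamma$. A *structure* consists of $F_1,F_2,F_b$ and the distribution of $(\epsilon_1,\epsilon_2,\eta)$.

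**A1** (i) $F_j$ is smooth on $\mathbb R^2$ with strictly positive first derivatives, $F_j(\cdot,e)$ has range $\mathbb R$ for every $e$, and $F_j(t,\cdot)$ has a zero for every $t$. (ii) $F_b$ is smooth and strictly increasing, $F_b(0)=0$, and some derivative of $F_b$ at $0$ is nonzero.

Since $F_j$ is unknown, $\epsilon_j$ can be relabeled by any smooth increasing bijection. We remove this freedom by labeling agents with their *thresholds* $\tau=(\tau_1,\tau_2)$, defined by $F_j(\tau_j,\epsilon_j)=0$. If the index is minus the price, then $-\tau_j$ is the reservation price of good $j$ alone. Let $e_j(t)$ solve $F_j(t,e_j(t))=0$, and put $u_j(v_j,t)=F_j(v_j,e_j(t))$. Then $u_j$ is smooth, with
$$
\partial_1u_j>0,\qquad \partial_2u_j<0,\qquad u_j(t,t)=0 .
$$
The stand-alone utility of good $j$ is $V_j=u_j(v_j,\tau_j)$.

**A2** (i) Given $\eta$, the vector $\tau$ has a smooth density $f(\cdot|\eta)$ on $\mathbb R^2$, and $\mathbb E[\eta^n\|\partial^\alpha f(\cdot|\eta)\|_1]<\infty$ for all integers $n\ge0$ and multi-indices $\alpha$. (ii) With $m_n(t)=\mathbb E[\eta^nf(t|\eta)]$, the set $\Omega=\{m_0>0\}$ is connected and $m_1>0$ on $\Omega$.

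Thus $m_0$ is the density of $\tau$, and $m_n(t)=\mathbb E[\eta^n|\tau=t]\,m_0(t)$. Assumption A2 allows $\eta$ to be discrete, continuous, or constant, and to depend on $\tau$. We write $I_j$ for the open interval obtained by projecting $\Omega$ on the $j$-th axis.

We call a structure *regular* if it satisfies A1–A2. Utility ties have probability zero in a regular structure. For $a_1,a_2>0$, the *change of units*
$$
(u_1,u_2,\eta,F_b)\mapsto(a_1u_1,\;a_1u_2,\;a_1a_2\eta,\;F_b/a_2) \tag{2.2}
$$
multiplies every $U_d$ by $a_1$. Identification up to (2.2) is therefore the most one can obtain.

### 2.1 Identification Near Zero Interaction

Define
$$
\begin{aligned}
S_1(v,c)&=P(V_2>0,\ V_1+\eta c<0),\\
Q_1(v,c)&=P(0<V_2<V_1<-\eta c),\\
R(v,c)&=P(V_1<0,\ V_2<0,\ V_1+V_2+\eta c>0),
\end{aligned}
$$
and define $S_2$ and $Q_2$ by exchanging the goods. Comparing the four utilities gives, with $c=F_b(w)$,
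$$
p_{(0,1)}=S_1-Q_1,\qquad p_{(1,0)}=S_2-Q_2,\qquad p_{(0,0)}=P(\tau_1>v_1,\tau_2>v_2)-R. \tag{2.3}
$$

Each $S_j$ has the same expansion on both sides of $c=0$. In contrast, $Q_1$ and $Q_2$ vanish when the goods are complements, and $R$ vanishes when they are substitutes. Comparing the two sides of $w=0$ therefore isolates these three terms. Given $\eta$, each is the probability of a small triangle in the $(V_1,V_2)$-plane. The three triangles have the same area but different positions, and we use this to separate the curvature of the utilities from the dispersion of $\eta$.

We need two further conditions on the true structure.

**A3** $\mathbb E[e^{a\eta}]<\infty$ for some $a>0$.

**A4** One of the following holds:

- (a) For each $j$, the interval $I_j$ is bounded on at least one side, and $\inf_{t\in I_j}\partial_1u_j(t,t)>0$.
- (b) For each $j$, $F_j(t,e)=g_j(\ell_j(t)+e)$ for some function $g_j$ and some increasing diffeomorphism $\ell_j$ of $\mathbb R$.

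Assumption A3 ensures that moments determine distributions. The support condition in A4(a) holds if each good has a choke price, or if reservation prices are nonnegative. Its derivative condition is automatic when $I_j$ is bounded. Assumption A4(b) places no further restriction on the tails of the thresholds. It covers the linear utilities with normal shocks that Ouyang and Yang (2023) use in their simulations.

Neither A3 nor A4 is imposed on competing structures. In particular, the researcher need not know that the utilities have the form in A4(b).

Our first result is proved in Appendix A.

**Theorem 2.1.** *Let the true structure satisfy A1–A4. Suppose another regular structure generates the same choice probabilities on $\Omega\times(-\delta,\delta)$ for some $\delta>0$. Then, after a change of units in the latter:*

*(i) $(\tilde\tau_1,\tilde\tau_2,\tilde\eta)$ and $(\tau_1,\tau_2,\eta)$ have the same joint distribution.*

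*(ii) For every $t\in\bar I_j$, the functions $\tilde u_j(t,\cdot)$ and $u_j(t,\cdot)$ have the same Taylor series at $t$. The functions $\tilde F_b$ and $F_b$ have the same Taylor series at $0$.*

*(iii) If the three functions of each structure are real analytic, then $\tilde u_1=u_1$, $\tilde u_2=u_2$, and $\tilde F_b=F_b$.*

**Remark 2.1.** The first steps of the argument are explicit and use only A1–A2. Suppose $F_b'(0)>0$. As $w$ rises from $0$, let $p_{(0,1)}$, $p_{(1,0)}$, and $p_{(0,0)}$ fall, to leading order, by $\pi_1(v)w$, $\pi_2(v)w$, and $\pi_0(v)w^2/2$. Lemma A.1 gives, on $\Omega$,
$$
\frac{\partial_1u_2(v_2,v_2)}{\partial_1u_1(v_1,v_1)}=\frac{\partial_2\pi_1}{\partial_1\pi_2},
\qquad
\frac{\mathbb E[\eta^2|\tau=v]}{\mathbb E[\eta|\tau=v]^2}=\frac{m_0\,\pi_0}{\partial_2\pi_1\;\partial_1\pi_2}.
$$
These formulas yield two testable restrictions. The first ratio must factor into a function of $v_1$ and a function of $v_2$, and the second must be at least one.

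### 2.2 Identification without Analyticity

Taylor series do not determine a smooth function. To recover the utilities far from the thresholds, we use all values of the indices and the following condition on the true structure.

**A5** $F_b$ has range $\mathbb R$. There is $\bar\eta\in(0,\infty]$ such that, given $\tau_j=t\in I_j$, the variable $\eta$ has a density $f_j(x|t)$ that is positive for $0<x<\bar\eta$ and zero for $x>\bar\eta$. For each $j$, one of the following holds:

- (a) $f_j(x|t)$ does not depend on $t$.
- (b) $\bar\eta<\infty$ and, for some integer $L\ge0$, the functions $f_j(\cdot|t)$ are bounded in $C^{L+1}[0,\bar\eta]$ uniformly in $t$. Moreover, $\partial_x^if_j(\bar\eta|t)=0$ for $i<L$, and $\inf_t(-1)^L\partial_x^Lf_j(\bar\eta|t)>0$.

Part (b) permits dependence between $\eta$ and the thresholds. It requires the conditional densities to vanish to the same finite order at a common upper endpoint. For example, $L=0$ for a uniform density and $L=1$ for a Beta(2,2) density.

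**Theorem 2.2.** *Let the true structure satisfy A1–A5, and suppose another regular structure generates the same choice probabilities on $\mathbb R^3$. Suppose either that $I_1$ is bounded, or that $F_b$ and $\tilde F_b$ are real analytic. Then, after a change of units, $(\tilde\tau,\tilde\eta)$ and $(\tau,\eta)$ have the same distribution, $\tilde F_b=F_b$, and $\tilde u_j=u_j$ on $\mathbb R\times I_j$ for $j=1,2$.*

The proof is in Appendix A. Thresholds outside $I_j$ have probability zero, so the values of $u_j$ there play no role in the model.

**Remark 2.2.** Under Theorem 2.1(iii) or Theorem 2.2, the joint distribution of an agent's utilities across all bundles and all index values is identified up to one positive factor. This identifies demand under menus that are never observed, such as pure bundling. It also identifies the share of agents who gain from a change in the covariates, and the share who switch from any one bundle to any other.

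## 3 Failures of Identification

Our first example shows that A4 cannot be dropped from Theorem 2.1, even when every function is analytic and the indices have full support. Let $\Lambda$ be the standard logistic distribution function.

**Proposition 3.1.** *Let $F_b=\tanh$ and*
$$
F_j(t,e)=\Lambda(e)\{1+\exp(t)\}-\{1-\Lambda(e)\}\{1+\exp(-t)\}.
$$
*Let $\epsilon_1,\epsilon_2,\eta$ be independent, with $\epsilon_j$ standard logistic, $0\le\eta\le1$, and $\mathbb E[\eta]>0$. Then A1–A3 hold, but the choice probabilities on $\mathbb R^3$ depend on the distribution of $\eta$ only through $\mathbb E[\eta]$ and $\mathbb E[\eta^2]$.*

Our second example shows that heterogeneity in $\eta$ helps identification. When $\eta$ is constant, Theorem 2.1 still applies, but the conclusion of Theorem 2.2 fails.

**Proposition 3.2.** *Let $F_j(t,e)=t+e$, $F_b(w)=w$, and $\eta=1$, and let A2 hold with $\Omega$ bounded. Let $g$ be any increasing diffeomorphism of $\mathbb R$ with $g(x)=x$ for $x\le1$. Replacing $F_j$ by $g\circ F_j$ and $F_b(w)$ by $-g(-w)$ gives a regular structure with the same choice probabilities on $\mathbb R^3$.*

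## 4 Conclusions

We have given conditions under which the nuisance objects of a nonseparable bundle choice model are identified up to units. The change from substitution to complementarity reveals the joint distribution of the unobservables. Either analyticity or variation in the strength of the interaction then reveals the cardinal utilities.

Several questions remain. Assumption A4 does not cover normal thresholds combined with utilities outside the class in A4(b), and we do not know whether such structures are always identified. Our argument uses derivatives of every order, so it provides no rate of convergence. The joint distribution of the interaction effects in models with three or more goods is also left for future work.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorem 2.1

The proof uses three lemmas, which are proved in Appendix B. Lemma A.1 expands the terms of (2.3). Lemmas A.2 and A.3 show that the differential equation obtained from $Q_1-Q_2$ has only the zero solution. An induction then recovers the moments and the Taylor coefficients together.

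For $s$ near $0$, let $\phi_j(t,s)$ solve $u_j(t,\phi_j(t,s))=-s$, and put $\phi_{j,k}(t)=\partial_s^k\phi_j(t,0)$. Then $\phi_j(t,0)=t$ and $\phi_{j,1}(t)=1/\partial_1u_j(t,t)>0$. Define operators acting on the $j$-th coordinate by
$$
A_{j,k}\,g(t)=\partial_s^k\big[g(\phi_j(t,s))\,\partial_s\phi_j(t,s)\big]_{s=0}.
$$
Thus $A_{j,0}$ is multiplication by $\phi_{j,1}$. For $k\ge1$, the chain rule gives
$$
A_{j,k}=\phi_{j,1}^{\,k+1}\partial_j^k+\dots+\phi_{j,k+1}, \tag{A.1}
$$
where the coefficients of $\partial_j,\dots,\partial_j^k$ are polynomials in $\phi_{j,1},\dots,\phi_{j,k}$.

**Lemma A.1.** *In a regular structure, each $m_n$ is smooth and integrable. At every $v$,*
$$
\begin{aligned}
S_1(v,0)-S_1(v,c)&\sim\sum_{n\ge1}\frac{c^n}{n!}\int_{-\infty}^{v_2}A_{1,n-1}m_n(v_1,t)\,dt &&(c\to0),\\
Q_1(v,c)&\sim\sum_{n\ge2}\frac{c^n}{n!}\sum_{k+l=n-2}\binom{n-1}{k}A_{1,k}A_{2,l}m_n(v) &&(c\uparrow0),\\
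R(v,c)&\sim\sum_{n\ge2}\frac{c^n}{n!}\sum_{k+l=n-2}A_{1,k}A_{2,l}m_n(v) &&(c\downarrow0).
\end{aligned}
$$
*The expansions of $S_2$ and $Q_2$ follow by exchanging the goods.*

For $n\ge2$, let
$$
D_n=\sum_{k+l=n-1}\Big[\binom nk-\binom nl\Big]A_{1,k}A_{2,l},\qquad
q_n(\xi_1,\xi_2)=\sum_{k+l=n-1}\Big[\binom nk-\binom nl\Big]\xi_1^k\xi_2^l .
$$

**Lemma A.2.** *For every $n\ge2$, $q_n$ is a product of $n-1$ pairwise nonproportional complex linear forms.*

**Lemma A.3.** *Suppose A1, A2, and A4 hold. If $h$ is smooth and integrable, vanishes outside $\Omega$, and satisfies $D_nh=0$ on $\Omega$, then $h=0$.*

*Proof of Theorem 2.1.*

**Step 1: five formal identities.** Since $p_{(1,1)}(v,0)$ is the distribution function of $\tau$, we have $\tilde m_0=m_0$ on $\Omega$. Both are continuous densities, so they agree everywhere. In particular, all $m_n$ and $\tilde m_n$ are positive on $\Omega$ and zero outside it.

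Differentiate the coefficients of the first series in Lemma A.1 with respect to $v_2$, and treat $S_2$ symmetrically. This gives the formal series
$$
\hat H_j(v,c)=\sum_{n\ge1}\frac{c^n}{n!}A_{j,n-1}m_n(v).
$$
By (2.3), the expansions of the choice probabilities as $w\downarrow0$ determine $\hat H_j\circ\hat F_b$ and $\hat R\circ\hat F_b$. The differences between the expansions as $w\downarrow0$ and as $w\uparrow0$ determine $\hat Q_j\circ\hat F_b$. Hence, for each $G\in\{\hat H_1,\hat H_2,\hat Q_1,\hat Q_2,\hat R\}$ and its counterpart $\tilde G$,
$$
\tilde G(v,\cdot)\circ\hat{\tilde F}_b=G(v,\cdot)\circ\hat F_b,\qquad v\in\Omega .
$$

Fix one point of $\Omega$. There, $\hat H_1$ and its counterpart have positive linear coefficients, so they are invertible under composition. It follows that $\hat{\tilde F}_b=\chi\circ\hat F_b$ for a formal series $\chi(c)=\chi_1c+\chi_2c^2+\cdots$ with $\chi_1>0$. Since $\hat F_b\neq0$, we may cancel it to obtain
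$$
\tilde G(v,\chi(c))=G(v,c),\qquad v\in\Omega, \tag{A.2}
$$
for all five series.

**Step 2: units.** Apply (2.2) with $a_1=1$ to the competing structure so that $\chi_1=1$. The coefficient of $c$ in (A.2) for $\hat H_j$ gives $\tilde\phi_{j,1}\tilde m_1=\phi_{j,1}m_1$. Hence
$$
\frac{\tilde\phi_{1,1}(v_1)}{\phi_{1,1}(v_1)}=\frac{m_1(v)}{\tilde m_1(v)}=\frac{\tilde\phi_{2,1}(v_2)}{\phi_{2,1}(v_2)}\quad\text{on }\Omega .
$$
Both partial derivatives of this ratio vanish, so it is constant on the connected open set $\Omega$. Apply (2.2) with $a_2=1$ to make the constant one, which leaves $\chi$ unchanged. Then $\tilde\phi_{j,1}=\phi_{j,1}$ on $I_j$ and $\tilde m_1=m_1$. The coefficient of $c^2$ for $\hat R$ now gives $\tilde m_2=m_2$.

**Step 3: induction.** We have established the case $n=2$ of the statement
$$
\tilde m_k=m_k\ \ (k\le n),\qquad \tilde\phi_{j,k}=\phi_{j,k}\text{ on }I_j\ \ (k\le n-1),\qquad \chi(c)=c+O(c^n). \tag{A.3}
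$$
Assume (A.3) for some $n\ge2$, and put
$$
\kappa=\chi_n,\qquad \alpha_j=\frac{\tilde\phi_{j,n}-\phi_{j,n}}{\phi_{j,1}},\qquad h=\tilde m_{n+1}-m_{n+1},\qquad B=\phi_{1,1}\phi_{2,1}.
$$
By (A.1), on $\Omega$ we have $\tilde A_{j,k}=A_{j,k}$ for $k\le n-2$, and $\tilde A_{j,n-1}=A_{j,n-1}+\alpha_j\phi_{j,1}$. Also $\chi(c)^k=c^k+k\kappa c^{n+k-1}+O(c^{n+k})$.

The coefficient of $c^n$ in (A.2) for $\hat H_j$ gives $\alpha_jm_n+n!\,\kappa m_1=0$ for both $j$. Thus $\alpha_1(v_1)=\alpha_2(v_2)$ on $\Omega$. Call the common value $\alpha$.

The coefficients of $c^{n+1}$ for $\hat Q_1$, $\hat Q_2$, and $\hat R$ give, respectively,
$$
\sum_{k+l=n-1}\binom nkA_{1,k}A_{2,l}h+(n+1)\,\alpha B\tilde m_{n+1}+(n+1)!\,\kappa Bm_2=0, \tag{A.4}
$$
$$
\sum_{k+l=n-1}\binom nlA_{1,k}A_{2,l}h+(n+1)\,\alpha B\tilde m_{n+1}+(n+1)!\,\kappa Bm_2=0, \tag{A.5}
$$
$$
\sum_{k+l=n-1}A_{1,k}A_{2,l}h+2\alpha B\tilde m_{n+1}+(n+1)!\,\kappa Bm_2=0. \tag{A.6}
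$$
In each equation, the term in $\alpha$ comes from $(k,l)=(n-1,0)$ and $(0,n-1)$. The term in $\kappa$ comes from $\chi(c)^2$.

Subtracting (A.5) from (A.4) gives $D_nh=0$ on $\Omega$, so $h=0$ by Lemma A.3. Subtracting (A.6) from (A.4) then gives $(n-1)\alpha Bm_{n+1}=0$, so $\alpha=0$. Finally, (A.6) gives $\kappa=0$. This proves (A.3) with $n+1$ in place of $n$.

**Step 4: conclusion.** For a Borel set $E\subset\mathbb R^2$, the measures $P(\tau\in E,\eta\in\cdot)$ and $P(\tilde\tau\in E,\tilde\eta\in\cdot)$ have the same moments $\int_Em_n$. The first has an exponential moment by A3, so the measures coincide. This proves (i).

By (A.3), $\chi$ is the identity, and by continuity $\tilde\phi_{j,k}=\phi_{j,k}$ on $\bar I_j$ for all $k$. Since $-u_j(t,\cdot)$ is the inverse of $\phi_j(t,\cdot)$, this proves (ii).

If $F_j$ is analytic, so is $u_j$, by the implicit function theorem. Part (ii) then gives $\tilde F_b=F_b$ and $\tilde u_j=u_j$ on $I_j\times\mathbb R$, and hence on $\mathbb R^2$. This proves (iii). $\square$

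### A.2 Proof of Theorem 2.2

*Proof.* Adopt the units of Theorem 2.1. By part (i) of that theorem, we may use the same random vector $(\tau,\eta)$ for both structures.

As $v_2\to\infty$, A1 implies $p_{(1,1)}(v,w)\to P(V_1+\eta F_b(w)>0)$, and the same holds with the goods exchanged. Let $J=(-\infty,v_j)$ when $w<0$, and $J=(v_j,\infty)$ when $w>0$. Taking complements in the second case, we obtain
$$
P\big(\tau_j\in J,\ |u_j(v_j,\tau_j)|>\eta|F_b(w)|\big)=P\big(\tau_j\in J,\ |\tilde u_j(v_j,\tau_j)|>\eta|\tilde F_b(w)|\big). \tag{A.7}
$$

**Identification of $F_b$.** If $F_b$ and $\tilde F_b$ are analytic, they are equal by Theorem 2.1(ii). Otherwise $I_1=(t_-,t_+)$ is bounded. Fix $w<0$ and $\lambda>1$.

The functions $u_1(v_1,t)/(v_1-t)$ and $\tilde u_1(v_1,t)/(v_1-t)$ extend continuously to the diagonal. They take the same positive value at $(t_-,t_-)$, by Theorem 2.1(ii). We can therefore choose $v_1\in I_1$ so close to $t_-$ that
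$$
\lambda^{-1}\le\frac{\tilde u_1(v_1,t)}{u_1(v_1,t)}\le\lambda\qquad\text{for }t_-<t<v_1 .
$$

Let $\Gamma(r)=P(u_1(v_1,\tau_1)>\eta r)$. This function is strictly decreasing on $(0,\infty)$. Indeed, $u_1(v_1,\tau_1)$ lies in every interval $(0,\varepsilon)$ with positive probability, and $f_1(\cdot|t)$ is positive on $(0,\bar\eta)$. By (A.7),
$$
\Gamma(\lambda|\tilde F_b(w)|)\le\Gamma(|F_b(w)|)\le\Gamma(\lambda^{-1}|\tilde F_b(w)|).
$$
Hence $\lambda^{-1}\le F_b(w)/\tilde F_b(w)\le\lambda$. Since $\lambda>1$ is arbitrary, $\tilde F_b(w)=F_b(w)$. For $w>0$, repeat the argument with $-u_1$ and the endpoint $t_+$.

**An integral equation for $u_j$.** Fix $j$, $v_j$, and one of the two half-lines $J$. Let $\nu$ be the distribution of $\tau_j$ restricted to $J$. For $s>0$, put
$$
\sigma(t,s)=1[|u_j(v_j,t)|<s]-1[|\tilde u_j(v_j,t)|<s],\qquad \Delta(s)=\int|\sigma(t,s)|\,\nu(dt).
$$
On $J$, both indicators describe intervals with endpoint $v_j$, so $\sigma(\cdot,s)$ does not change sign. We also have
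$$
\int_0^\infty\Delta(s)\,ds=\int|u_j(v_j,t)-\tilde u_j(v_j,t)|\,\nu(dt).
$$
By continuity of $u_j$ and $\tilde u_j$, it therefore suffices to show that $\Delta=0$ almost everywhere.

For small $s$, $\Delta(s)$ is the $\nu$-measure of the interval between $\phi_j(v_j,\pm s)$ and $\tilde\phi_j(v_j,\pm s)$, with the sign determined by $J$. The density of $\nu$ is bounded by $\|\partial_jm_0\|_1$. Thus
$$
\Delta(s)=O(s^N)\quad\text{as }s\downarrow0,\text{ for every }N. \tag{A.8}
$$
This follows from (A.3) if $v_j\in\bar I_j$. Otherwise $\Delta$ vanishes near zero.

Since $\tilde F_b=F_b$ has range $\mathbb R$, (A.7) gives
$$
\int_0^\infty\!\!\int f_j(sz|t)\,\sigma(t,s)\,\nu(dt)\,ds=0\qquad\text{for all }z>0. \tag{A.9}
$$

**Case A5(a).** Let $\Delta^*(s)=\int\sigma(t,s)\,\nu(dt)$, so that $|\Delta^*|=\Delta\le1$. Multiply (A.9) by $z^{a}$, with $a>0$, and integrate over $z$. By (A.8) and A3, Fubini's theorem applies and gives
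$$
\mathbb E[\eta^{a}]\int_0^\infty\Delta^*(s)\,s^{-a-1}ds=0 .
$$
The integral is analytic on $\operatorname{Re}a>0$, so it vanishes throughout that half-plane. Uniqueness of the Mellin transform gives $\Delta^*=0$ almost everywhere.

**Case A5(b).** The first $L$ derivatives of (A.9) with respect to $z$ produce no boundary terms. They give
$$
\int_0^{\bar\eta/z}s^L\int\partial_x^Lf_j(sz|t)\,\sigma(t,s)\,\nu(dt)\,ds=0 .
$$
Differentiate once more and set $y=\bar\eta/z$. For almost every $y>0$,
$$
\frac{y^{L+2}}{\bar\eta}\int\partial_x^Lf_j(\bar\eta|t)\,\sigma(t,y)\,\nu(dt)
=\int_0^ys^{L+1}\int\partial_x^{L+1}f_j(s\bar\eta/y\,|t)\,\sigma(t,s)\,\nu(dt)\,ds .
$$
The integrand on the left does not change sign. The bounds in A5(b) therefore give $\Delta(y)\le CY(y)/y$, where $Y(y)=\int_0^y\Delta(s)\,ds$. Hence $y^{-C}Y(y)$ is nonnegative and nonincreasing. By (A.8), it tends to zero as $y\downarrow0$. Thus $Y=0$. $\square$

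### A.3 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Both first derivatives of $F_j$ are positive, $F_j(\cdot,e)$ has range $\mathbb R$, and $F_j(t,-t)=0$. Thus $\tau_j=-\epsilon_j$ is logistic, and A1–A3 hold.

Since $\Lambda(\epsilon_j)$ is uniform, $V_j$ is uniform on $(-1-\exp(-v_j),\,1+\exp(v_j))$. Hence $(V_1,V_2)$ has a constant density on a rectangle containing $[-1,1]^2$, while $|\eta c|\le1$. Given $\eta$, each $S_j$ is therefore affine in $\eta c$, and $Q_1,Q_2,R$ are multiples of $(\eta c)^2$. The coefficients depend only on $v$ and the sign of $c$. Taking expectations in (2.3) proves the claim. $\square$

*Proof of Proposition 3.2.* The thresholds are unchanged and A1 continues to hold, so the new structure is regular.

For $w<0$, the agent takes both goods if $\min_jV_j>-w$, neither if $\max_jV_j<0$, and the better good otherwise. This choice depends only on the ordering of $0,V_1,V_2,-w$, which $g$ preserves.

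For $w\ge0$, the interaction is unchanged. The choice depends on the signs of $V_j$ and $V_j+w$, and on the sign of $V_1+V_2+w$ when both $V_j$ are negative. These signs are unchanged because $g$ is increasing and is the identity on $(-\infty,0]$. $\square$

## B Proofs of Technical Lemmas

*Proof of Lemma A.1.* A smooth function $g$ whose derivatives of all orders are integrable satisfies
$$
\sup|g|\le\|\partial_1\partial_2g\|_1,\qquad \int\sup_{t_1}|g(t_1,t_2)|\,dt_2\le\|\partial_1g\|_1. \tag{B.1}
$$
By A2 and dominated convergence, $m_n$ is smooth and integrable, with $\partial^\alpha m_n=\mathbb E[\eta^n\partial^\alpha f(\cdot|\eta)]$.

Fix $v$ and $N$. Choose $\rho_0>0$ so that both functions $\phi_j(v_j,\cdot)$ are smooth on $[-\rho_0,\rho_0]$. Condition on $\eta$, put $\rho=\eta c$, and suppose first that $|\rho|\le\rho_0$. On $[-\rho_0,\rho_0]^2$, the vector $(-V_1,-V_2)$ has density
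$$
f\big(\phi_1(v_1,s_1),\phi_2(v_2,s_2)\,\big|\,\eta\big)\,\partial_s\phi_1(v_1,s_1)\,\partial_s\phi_2(v_2,s_2).
$$
The coefficient of $s_1^ks_2^l/(k!\,l!)$ in its Taylor series is $A_{1,k}A_{2,l}f(v|\eta)$.

The event defining $R$ is the triangle $\{s_1,s_2>0,\ s_1+s_2<\rho\}$. The event defining $Q_1$ is the triangle $\{\rho<s_1<s_2<0\}$. With $n=k+l+2$, the integrals of $s_1^ks_2^l/(k!\,l!)$ over these triangles are, respectively,
$$
\frac{\rho^n}{n!}\qquad\text{and}\qquad\frac{\rho^n}{k!\,(l+1)!\,n}=\binom{n-1}{k}\frac{\rho^n}{n!}.
$$
The conditional version of $S_1(v,0)-S_1(v,c)$ is
$$
\int_{-\infty}^{v_2}\int_0^\rho f(\phi_1(v_1,s),t\,|\eta)\,\partial_s\phi_1(v_1,s)\,ds\,dt .
$$

Let $M(\eta)=\sum_{|\alpha|\le N+2}\|\partial^\alpha f(\cdot|\eta)\|_1\ge1$. By Taylor's theorem and (B.1), each of the three conditional quantities differs from its Taylor polynomial of degree $N$ in $\rho$ by at most $CM(\eta)|\rho|^{N+1}$. Here $C$ does not depend on $\eta$.

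After enlarging $C$, the same bound holds for $|\rho|>\rho_0$. This is because the conditional quantities are bounded by one and the polynomial coefficients are bounded by $CM(\eta)$. Since $\mathbb E[\eta^{N+1}M(\eta)]<\infty$, taking expectations gives the stated expansions. $\square$

*Proof of Lemma A.2.* The polynomial $q_n(x,1)$ has degree $n-1$ and leading coefficient $n-1$. By the binomial theorem,
$$
r(x):=x\,q_n(x,1)=(x-1)(x+1)^n-x^{n+1}+1 .
$$
It suffices to show that $r$ has no multiple root. Suppose $x$ is one, and let $\theta=(n-1)/(n+1)$. The equations $r'(x)=0$ and $r(x)=0$ give, in turn,
$$
(x-\theta)(x+1)^{n-1}=x^n,\qquad (1-\theta x)(x+1)^{n-1}=1. \tag{B.2}
$$
In particular $x\notin\{0,-1,1\}$, where we use $2^n\ne n+1$.

**The root lies on the unit circle.** Eliminating $(x+1)^{n-1}$ from (B.2) gives $\theta(x^{n+1}-1)=x^n-x$. Write $x=e^{2i\omega}$ with $\omega$ complex, so that $\sin\omega\neq0$. The equation becomes
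$$
n\cos n\omega\,\sin\omega=\sin n\omega\,\cos\omega .
$$
Thus $\cos\omega$ is a critical point of the Chebyshev polynomial that expresses $\sin n\omega/\sin\omega$ in terms of $\cos\omega$. All roots of that polynomial lie in $(-1,1)$, and by Rolle's theorem so do all its critical points. Hence $\omega$ is real and $|x|=1$.

**There is only one conjugate pair of multiple roots.** Put $y=|x+1|^2=2+2\operatorname{Re}x\in(0,4)$. Taking squared moduli in the second equation of (B.2) gives
$$
\Psi(y):=y^{n-1}\{(1+\theta)^2-\theta y\}=1 .
$$
The function $\log\Psi$ is concave on $(0,4]$, and
$$
\Psi(0)=0,\qquad \Psi(1)=1+\theta+\theta^2>1,\qquad \Psi(4)=4^n/(n+1)^2>1 .
$$
So $\Psi(y)=1$ has exactly one solution $y_0$ in $(0,4)$, and $y_0<1$. The multiple roots of $r$ are therefore exactly the two nonreal roots of $x^2+(2-y_0)x+1$.

**An arithmetic contradiction.** The monic greatest common divisor of $r$ and $r'$ is a power of this quadratic and has rational coefficients. Hence $y_0$ is rational. Write $y_0=a/b$ in lowest terms, with $0<a<b$.

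The square of the primitive polynomial $bx^2+(2b-a)x+b$ divides $r$. By Gauss's lemma, $b^2$ divides the leading coefficient $n-1$. Since $b\ge2$,
$$
1=\Psi(y_0)<4(1-1/b)^{b^2}\le4e^{-b}\le4e^{-2}<1,
$$
which is a contradiction. $\square$

*Proof of Lemma A.3.* By continuity, $D_nh=0$ on $\bar\Omega$, and hence on $\mathbb R^2$.

**Case A4(b).** Here $\ell_j(\phi_j(t,s))=\ell_j(t)+\psi_j(s)$, where $\psi_j(s)=g_j^{-1}(0)-g_j^{-1}(-s)$. Define a smooth integrable function $h^0$ by
$$
h(t_1,t_2)=h^0(\ell_1(t_1),\ell_2(t_2))\,\ell_1'(t_1)\,\ell_2'(t_2).
$$
At $x=(\ell_1(v_1),\ell_2(v_2))$,
$$
A_{1,k}A_{2,l}h(v)=\partial_{s_1}^k\partial_{s_2}^l\big[h^0(x_1+\psi_1(s_1),\,x_2+\psi_2(s_2))\,\psi_1'(s_1)\,\psi_2'(s_2)\big]_{s=0}.
$$
So $h^0$ solves a differential equation with constant coefficients. Its principal part is a nonzero multiple of $q_n(\psi_1'(0)\partial_1,\psi_2'(0)\partial_2)$. The Fourier transform of $h^0$ is therefore a continuous function whose product with a nonzero polynomial vanishes. Hence $h^0=0$.

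**Case A4(a).** We use Carleman's method with the Gaussian weight of Trèves (1959).

Change variables to $x_j=\int_0^{v_j}dt/\phi_{j,1}(t)$. By A4(a), the image $K$ of $\bar I_1\times\bar I_2$ is closed in $\mathbb R^2$ and lies in a product of two half-lines. Extended by zero, $h$ is a smooth function of $x\in\mathbb R^2$ supported in $K$. By (A.1), $D_n/(\phi_{1,1}\phi_{2,1})$ equals $q_n(\partial_x)$ plus terms of lower order whose coefficients are continuous on $K$. Thus, on each compact set,
$$
|q_n(\partial_x)h|\le C\sum_{|\alpha|\le n-2}|\partial^\alpha h|. \tag{B.3}
$$

Choose linear coordinates $y=\pm x_1\pm ax_2$ and $z=x_2$, with $a>0$. Choose the signs so that $K\cap\{y\le M\}$ is compact for every $M$, and choose $a$ so that $q_n(\pm1,\pm a)\ne0$. By Lemma A.2, $q_n(\partial_x)$ is a nonzero multiple of
$$
\prod_{i=1}^{n-1}(\partial_y-\lambda_i\partial_z),
$$
with distinct $\lambda_i\in\mathbb C$.

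Fix $M$. For $\mu\ge1$, let $E_\mu=\exp\{\mu(y-M-1)^2/2\}$ and $\|g\|_\mu=\|E_\mu g\|_{L^2}$. For smooth compactly supported $g$ and any $\lambda\in\mathbb C$,
$$
E_\mu(\partial_y-\lambda\partial_z)g=T(E_\mu g),\qquad T=\partial_y-\mu(y-M-1)-\lambda\partial_z .
$$
A direct calculation gives $T^*T-TT^*=2\mu$, where $T^*$ is the formal adjoint. Therefore
$$
\|(\partial_y-\lambda\partial_z)g\|_\mu\ge\sqrt{2\mu}\,\|g\|_\mu. \tag{B.4}
$$

For each $i$, apply (B.4) with $\lambda=\lambda_i$ to the function $\prod_{i'\ne i}(\partial_y-\lambda_{i'}\partial_z)g$. By Lagrange interpolation, these $n-1$ products span the homogeneous operators of order $n-2$. Derivatives of lower order are controlled by repeated use of (B.4) with $\lambda=0$. Hence, with $C$ independent of $\mu$,
$$
\sqrt\mu\sum_{|\alpha|\le n-2}\|\partial^\alpha g\|_\mu\le C\,\|q_n(\partial_x)g\|_\mu. \tag{B.5}
$$

Now take $g=\zeta(y)h$, where $\zeta$ is smooth, equals one for $y\le M$, and vanishes for $y\ge M+1$. This function has compact support. On $\{y\le M\}$ it satisfies (B.3). On $\{M\le y\le M+1\}$ its derivatives are bounded and $E_\mu\le e^{\mu/2}$. So (B.5) gives
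$$
(\sqrt\mu-C)\sum_{|\alpha|\le n-2}\|\partial^\alpha g\|_\mu\le Ce^{\mu/2}.
$$
On $\{y\le M-1\}$ we have $g=h$ and $E_\mu\ge e^{2\mu}$. Letting $\mu\to\infty$ shows that $h=0$ on this set. Since $M$ is arbitrary, $h=0$. $\square$
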